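\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Occ}{\operatorname{Occ}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\Arm}{\mathsf{Arm}}

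\begin{document}

\title{Sharp Noise Sensitivity and Exceptional Times for Critical Planar Boolean Percolation under Birth--Death and Brownian Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the crossing of a square of side $2s$ in the planar Poisson Boolean model with unit discs at its critical intensity. Put $\Lambda_s=s^2\alpha_4(s)$, where $\alpha_4$ is the four-arm probability. We prove that the crossing events at times $0$ and $t_s\le1$ decorrelate if and only if $t_s\Lambda_s\to\infty$ under the Ornstein--Uhlenbeck (birth--death) dynamics, and if and only if $\sqrt{t_s}\,\Lambda_s\to\infty$ when the discs perform independent Brownian motions. Both dynamics almost surely have exceptional times at which an unbounded occupied component exists. For the birth--death dynamics we also find, up to constants, the expected number of points in the central part of the square that are pivotal at two given times. The Brownian results are deduced from a third threshold: the crossing is asymptotically independent of the centres rounded to a dyadic grid of mesh $\eps_s\le1$ if and only if $\eps_s\Lambda_s\to\infty$.
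\end{abstract}

\section{Introduction}

Critical planar percolation is the basic example of a system whose large-scale connections are renewed by a very small perturbation. For Bernoulli percolation this \emph{noise sensitivity} was discovered by Benjamini, Kalai and Schramm \cite{BKS}. Schramm and Steif \cite{SS} made it quantitative and deduced that dynamical percolation on the triangular lattice has exceptional times with an infinite cluster. Garban, Pete and Schramm \cite{GPS} then showed that decorrelation occurs exactly when the noise hits many pivotal sites. Tassion and Vanneuville \cite{TV} gave a second proof of this \emph{sharp} noise sensitivity.

Less is known for the Poisson Boolean model. Its noise sensitivity was proved in \cite{ABGM}; see also \cite{LPY}. Bhattacharjee, Peccati and Yogeshwaran \cite{BPY} obtained sharp noise sensitivity for Voronoi percolation under the Ornstein--Uhlenbeck (OU) dynamics. For the Boolean model they proved quasi-multiplicativity of the four-arm probabilities and \emph{sharp noise instability}, which locates the time at which stability is lost but does not give decorrelation. Recently, Bhattacharjee and O'Clarey \cite{BO} brought Chatterjee's theory of superconcentration and chaos \cite{Cha} to the Poisson space. They wrote the variance of a crossing as the time integral of the expected overlap of two pivotal sets, and concluded that the pivotal set is chaotic at times much larger than $1/(s^2\alpha_4(s))$. The covariance of the crossing events is the tail of this integral, and their bound does not make the tail small. Our first aim is to show that it is small from the same time on.

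Our second aim is to treat discs that move, instead of being born and dying. Van den Berg, Meester and White \cite{BMW} showed that, away from criticality, independent Brownian motions of the discs create no exceptional times. At criticality, dynamics that conserve particles are difficult, because they are not diagonalised by the usual expansions. The known results for conservative dynamics of related critical models, for instance \cite{BGS,GV,Van}, rely on long jumps. To our knowledge, neither noise sensitivity nor the existence of exceptional times was known for Brownian discs.

Throughout, $\eta$ is a stationary Poisson process on $\R^2$, and $\Occ(\eta)$ is the union of the closed unit discs centred at its points. The intensity $\lambda$ of $\eta$ is the critical one for percolation of $\Occ(\eta)$. The complement of $\Occ(\eta)$ is called vacant. Let $W_s=[-s,s]^2$, and let $F_s\in\{0,1\}$ indicate that an occupied path in $W_s$ joins its left and right sides. Let $\Arm_1(s)$ be the event that an occupied path joins $\partial W_1$ to $\partial W_s$. Let $\Arm_4(s)$ be the event that four paths do so in the annulus between them, alternately occupied and vacant in cyclic order. We write
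\[
\alpha_k(s)=\P(\Arm_k(s)),\qquad \Lambda_s=s^2\alpha_4(s),\qquad
\ell(\eps)=\inf\{s\ge2:\eps\Lambda_s\ge1\}.
\]
The quantity $\Lambda_s$ grows at least like a power of $s$; see \eqref{eq:growth}.

\begin{definition}\label{def:noise}
The configuration $\eta^{[\eps]}$ at \emph{noise level} $\eps>0$ is obtained from $\eta$ in one of three ways.
\begin{itemize}
\item[(OU)] Run for time $\eps$ the dynamics in which points die at rate $1$ and are born at rate $\lambda$ per unit area.
\item[(BM)] Move the points by independent standard Brownian motions for time $\eps^2$.
\item[(R)] Move each point to an independent uniform position in its own square of the grid $\eps\Z^2$. For this \emph{rounding noise} we always take $\eps\in\{1,\frac12,\frac14,\dots\}$.
\end{itemize}
The stationary processes in (OU) and (BM) are denoted by $(\eta^t)_{t\ge0}$.
\end{definition}

We follow the scheme of Tassion and Vanneuville \cite{TV}. One proves quasi-multiplicativity for the probability that two coupled configurations both have four arms, and then uses the boundedness of $\Var(F_s)$ to force this probability to decay faster than quadratically. The separation of arms goes back to Kesten \cite{Kes}, and to \cite{GPS} for two configurations. We arrange it so that the FKG inequality is only applied to one configuration at a time.

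The main new ingredient is the rounding noise. It conserves particles but acts independently on disjoint lattice regions, and a signed local test function supplies the variance inequality that the scheme needs (Proposition \ref{prop:sum}). Brownian motion is then compared with rounding through the Poincar\'e inequality for a cube, whose constant does not depend on the dimension (Lemma \ref{lem:compare}).

\medskip
\noindent\textbf{Notation.} The letters $c,C$ denote positive constants that may change from line to line. Unless indicated, they depend neither on the length scales nor on the noise level. We write $f\asymp g$ if $cg\le f\le Cg$. The Euclidean and maximum norms on $\R^2$ are $|\cdot|$ and $|\cdot|_\infty$. For functionals of $\eta$, the $L^2$ norm and scalar product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $D_xg(\eta)=g(\eta+\delta_x)-g(\eta)$. A \emph{dyadic} number is an integer power of $2$.

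\section{Main results}\label{sec:main}

\subsection{Sharp noise sensitivity of crossings}

With the parametrisation of Definition \ref{def:noise}, the three noises have the same threshold.

\begin{theorem}\label{thm:main}
For each of the noises \emph{(OU)}, \emph{(BM)} and \emph{(R)}, the following holds.
\begin{enumerate}[(i)]
\item For $s\ge2$ and $\eps\le1$,
\[
\Cov\big(F_s(\eta),F_s(\eta^{[\eps]})\big)\le C(\eps\Lambda_s)^{-c}.
\]
\item For $s\ge2$ and $\eps\le1$,
\[
\P\big(F_s(\eta)\ne F_s(\eta^{[\eps]})\big)\le C(\eps\Lambda_s)^{1/3}+C/s.
\]
\item For noise levels $\eps_s\le1$, the covariance of $F_s(\eta)$ and $F_s(\eta^{[\eps_s]})$ tends to $0$ as $s\to\infty$ if and only if $\eps_s\Lambda_s\to\infty$.
\end{enumerate}
\end{theorem}

The decorrelation time is therefore $\Lambda_s^{-1}$ for the OU dynamics and $\Lambda_s^{-2}$ for Brownian discs. For (R), the covariance is the variance of the conditional crossing probability given the number of points in each grid square. So knowing every centre to a precision much coarser than $1/\Lambda_s$ gives asymptotically no information on the crossing. The substance of the theorem is (i); stability for (OU) below the threshold is known from \cite{BPY}. We do not claim that the exponents in (i) and (ii) are optimal.

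\subsection{Arm events in two configurations}

\begin{theorem}\label{thm:arms}
There are $s_0<\infty$ and $\gamma\in(0,1/4)$ such that the following holds for $s\ge s_0$ and $\eps\le1$.
\begin{enumerate}[(i)]
\item For the noises \emph{(OU)} and \emph{(R)},
\[
\P\big(\eta,\eta^{[\eps]}\in\Arm_4(s)\big)\asymp\frac{\alpha_4(s)^2}{\alpha_4(s\wedge\ell(\eps))}.
\]
\item For all three noises,
\[
\P\big(\eta,\eta^{[\eps]}\in\Arm_1(s)\big)\le C\frac{\alpha_1(s)^2}{\alpha_1(\ell(\eps))}\le C\eps^{\gamma-1}\alpha_1(s)^2.
\]
\end{enumerate}
\end{theorem}

\subsection{Chaos of the pivotal set}

For the OU dynamics, let $\mathcal P_s^t$ be the set of points of $\eta^t$ whose removal changes $F_s(\eta^t)$.

\begin{theorem}\label{thm:piv}
For the OU dynamics, all $s\ge s_0$ and all $t>0$,
\[
\E\big|\mathcal P_s^0\cap\mathcal P_s^t\cap W_{s/2}\big|
\asymp e^{-t}\Lambda_s\,\frac{\alpha_4(s)}{\alpha_4(s\wedge\ell(t))},
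\qquad\text{and}\qquad \E\big|\mathcal P_s^0\cap W_{s/2}\big|\asymp\Lambda_s .
\]
\end{theorem}

In expectation, a positive fraction of the pivotal points in $W_{s/2}$ thus survives as long as $t\Lambda_s$ is bounded. So the time scale for chaos in \cite[Theorem 3.1]{BO} is the right one for the Boolean model, and Theorem \ref{thm:piv} gives the exact order of the decay beyond it. We do not treat pivotal points near $\partial W_s$.

Section \ref{sec:app} contains two applications. The three theorems are proved in Section \ref{sec:proofs}.

\section{Applications}\label{sec:app}

\subsection{The Wiener--It\^o expansion of a crossing}

Let $w_k(s)$ be the squared norm of the projection of $F_s$ on the $k$-th Wiener chaos. These weights describe the size of the spectral point process of \cite{BPY}. They concentrate, for $k\ge1$, on orders comparable to $\Lambda_s$.

\begin{corollary}
For $s\ge2$ and $\delta\in(0,1)$,
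\[
\sum_{1\le k\le\delta\Lambda_s}w_k(s)\le C\delta^c,\qquad
\sum_{k\ge\Lambda_s/\delta}w_k(s)\le C\delta^{1/3}+C/s.
\]
\end{corollary}

\begin{proof}
For (OU), the covariance in Theorem \ref{thm:main} is $\sum_{k\ge1}e^{-k\eps}w_k(s)$, and the probability in (ii) is $2\sum_k(1-e^{-k\eps})w_k(s)$. Apply (i) with $\eps=1/(\delta\Lambda_s)$ and (ii) with $\eps=\delta/\Lambda_s$. If the first level exceeds $1$, the first sum is empty. If the second does, then $s$ is bounded.
\end{proof}

\subsection{Exceptional times}

At a fixed time, $\Occ(\eta^t)$ almost surely has only bounded components. Let $\mathcal T$ be the set of times at which it has an unbounded one.

\begin{theorem}\label{thm:exc}
Almost surely, for every interval $J\subset[0,\infty)$ of positive length, the Hausdorff dimension of $\mathcal T\cap J$ is at least $\gamma$ for the OU dynamics, and at least $(1+\gamma)/2$ for Brownian discs. In particular, $\mathcal T$ is dense in both cases.
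\end{theorem}

\begin{proof}
We use the second moment method of \cite{HPS,SS}. It suffices to treat a fixed compact interval $J$ of length at most $1$. Put $\theta=1-\gamma$ for (OU) and $\theta=(1-\gamma)/2$ for (BM), and fix $0<\beta<1-\theta$. Consider the measures
\[
\mu_n(\dd t)=\alpha_1(n)^{-1}\one\{\eta^t\in\Arm_1(n)\}\,\dd t\quad\text{on }J.
\]
Their expected mass is $|J|$. By Theorem \ref{thm:arms}(ii), the energies $\iint|t-t'|^{-\beta}\mu_n(\dd t)\mu_n(\dd t')$ have bounded expectation, and hence so do the squared masses. By the Paley--Zygmund and Markov inequalities, there are $p>0$ and $M<\infty$ such that, for every large $n$, with probability at least $p$ the mass is at least $|J|/2$ and the energy is at most $M$. With probability at least $p$ this happens for infinitely many $n$.

Let $J_n$ be the closure of $\{t\in J:\eta^t\in\Arm_1(n)\}$. On the event just described, a weak subsequential limit of the $\mu_n$ is a non-zero measure of finite energy on $J_\infty=\bigcap_nJ_n$. Therefore $\dim J_\infty\ge\beta$.

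We check that $J_\infty\subset\mathcal T$. Almost surely, each bounded set is visited by finitely many discs during $J$. For (BM), the paths are continuous and the discs are closed, so $\eta^t\in\Arm_1(n)$ for every $t\in J_n$. This gives the inclusion. For (OU) and $t\in J_\infty$, the configuration $\eta^t\cup\eta^{t-}$ has an unbounded component. It differs from $\eta^t$ by at most one point, and removing one disc leaves an unbounded component.

Finally, both processes are ergodic under translations by $\Z^2$. So almost surely the construction succeeds around some lattice point, and $\dim(\mathcal T\cap J)\ge\beta$. Let $\beta\uparrow1-\theta$.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

Sections \ref{sec:poisson} and \ref{sec:perc} collect tools. Section \ref{sec:qm} proves quasi-multiplicativity for two configurations, and Section \ref{sec:decay} derives the decay estimates from it. The theorems are deduced in Section \ref{sec:end}.

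\subsection{Poisson space preliminaries}\label{sec:poisson}

Write $g=\sum_kI_k(g_k)$ for the Wiener--It\^o expansion of a square-integrable functional \cite[Chapter 18]{LP}. For a contraction $K$ of $L^2(\R^2)$, put $\Gamma(K)g=\sum_kI_k(K^{\otimes k}g_k)$. For each of our noises,
\[
T_\eps g:=\E\big[g(\eta^{[\eps]})\,\big|\,\eta\big]=\Gamma(K_\eps)g .
\]
Here $K_\eps$ is multiplication by $e^{-\eps}$ for (OU), the heat operator $e^{\eps^2\Delta/2}$ for (BM), and averaging over grid squares for (R). This is standard \cite{Sur}, and is checked directly on the total family of functionals $e^{-\lambda\int h}\prod_{x\in\eta}(1+h(x))$. In each case $0\le K_\eps\le1$ as operators, and so $0\le T_\eps\le1$.

We write $H_t=\Gamma(e^{t\Delta/2})$ for the Brownian semigroup, and $\Pi_\eps$ for the operator $T_\eps$ of (R). Thus $\Pi_\eps$ is the conditional expectation given the numbers of points in the grid squares.

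\begin{lemma}\label{lem:compare}
For $t>0$ and dyadic $\eps\le1$, we have $\|H_{t/2}(1-\Pi_\eps)g\|\le\eps t^{-1/2}\|g\|$.
\end{lemma}

\begin{proof}
On the $k$-th chaos, $\Pi_\eps$ averages the kernel over cubes of side $\eps$ in $\R^{2k}$, and $H_{t/2}$ applies $e^{t\Delta/4}$ to it. The Poincar\'e constant of such a cube is $\eps^2/\pi^2$ for every $k$. Summing over cubes and over $k$, and using Plancherel's identity,
\[
\|(1-\Pi_\eps)H_{t/2}g\|^2\le\frac{\eps^2}{\pi^2}\Big(\sup_{x\ge0}xe^{-tx/2}\Big)\|g\|^2\le\frac{\eps^2}{t}\|g\|^2 .
\]
Now take adjoints.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $g$ be bounded and depend on a bounded region. Suppose that for each $z\in\Z^2$ and almost all $x,y\in z+[0,1)^2$,
\[
\E(D_xg)^2\le\kappa_z,\qquad \E(D_xg-D_yg)^2\le|x-y|\,\kappa_z .
\]
Then $\langle g,(1-T_\eps)g\rangle\le C\eps\sum_z\kappa_z$ for all three noises.
\end{lemma}

\begin{proof}
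The inequality $1-\prod a_i\le\sum(1-a_i)$ holds for commuting operators $0\le a_i\le1$. Applied to the factors of $K_\eps^{\otimes k}$, it gives
\[
\langle g,(1-T_\eps)g\rangle\le\lambda\,\E\langle Dg,(1-K_\eps)Dg\rangle_{L^2(\R^2)} .
\]
This settles (OU). In the other two cases $K_\eps$ has a symmetric Markov kernel, so the right side equals $\frac\lambda2\iint K_\eps(x,y)\,\E(D_xg-D_yg)^2\,\dd x\,\dd y$. For $x,y$ in the same unit square, use the second hypothesis and the fact that the mean displacement is at most $C\eps$. For the other pairs, use the first hypothesis and the fact that a uniform point of a unit square is moved out of it with probability at most $C\eps$.
\end{proof}

From now until Section \ref{sec:end}, the noise is (OU) or (R). We allow every $\eps>0$ for (OU), and we allow $\eps=0$, meaning no noise. Define
\[
N(g)=N_\eps(g)=\langle g,T_\eps g\rangle^{1/2}=\big(\E[g(\eta)g(\eta^{[\eps]})]\big)^{1/2},
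\]
and write $N(E)=N(\one_E)$ for events. Let $\E_U$ be the conditional expectation given $\eta\cap U$, and put $\Delta_U=1-\E_{U^c}$. A \emph{lattice set} is a union of unit squares of $\Z^2$, up to a null set.

\begin{lemma}\label{lem:N}
Let all the sets below be lattice sets.
\begin{enumerate}[(a)]
\item $N$ is a seminorm, non-increasing in $\eps$, and $|\E g|\le N(g)\le\|g\|$. If $|g|\le h$, then $N(g)\le N(h)$.
\item $N(g)^2=N(\E_Ug)^2+N(g-\E_Ug)^2$.
\item If $g$ and $h$ depend on disjoint sets, then $N(gh)=N(g)N(h)$.
\item If $V$ is the disjoint union of $U,B_1,\dots,B_k$, then
\[
N(\E_Vg)^2-N(\E_Ug)^2\le\sum_iN(\E_V\Delta_{B_i}g)^2 .
\]
\item If $0\le g\le h$ and $h$ depends only on $\eta\cap U$, then $N(g)^2\le N(\E_Ug)N(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the two expressions for $N$, since $T_\eps$ is positive semidefinite, fixes constants and decreases with $\eps$. The projections $\E_U=\Gamma(\one_U)$ commute with each other and with $T_\eps$. This gives (b), and also (d), because $1-\prod_i(1-\Delta_{B_i})\le\sum_i\Delta_{B_i}$. The restrictions of the pair $(\eta,\eta^{[\eps]})$ to disjoint lattice sets are independent, which gives (c). For (e), note that $\langle g,T_\eps g\rangle\le\langle g,T_\eps h\rangle=\langle\E_Ug,T_\eps h\rangle$ and apply the Cauchy--Schwarz inequality.
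\end{proof}

\subsection{Percolation preliminaries}\label{sec:perc}

We use four known results.

\smallskip\noindent\emph{FKG} \cite[Theorem 20.4]{LP}. Two square-integrable functionals that are both increasing in the points of a set, and decreasing in the points of its complement, are non-negatively correlated. Conditioning gives the following form. Let $U^+,U^-,U$ be disjoint, let the events $E,G$ be increasing on $U^+$ and decreasing on $U^-$, and let $G$ depend only on $U^+\cup U^-$. Then
\begin{equation}\label{eq:FKG}
\E_U\one_{E\cap G}\ge\P(G)\,\E_U\one_E .
\end{equation}

\noindent\emph{RSW} \cite{Ale,ATT}. For each $\kappa\ge1$, the probabilities of an occupied and of a vacant lengthwise crossing of $[0,\kappa r]\times[0,r]$ are bounded below, uniformly in $r\ge1$.

\smallskip\noindent\emph{BK} \cite{vdB,MR}. For increasing events depending on a bounded region, the probability that they are realised by disjoint sets of points is at most the product of their probabilities.

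\smallskip\noindent\emph{OSSS} \cite{OSSS}; see \cite{DRT} for its use with Poisson processes. If an algorithm determines a $\{0,1\}$-valued function $f$ of independent coordinates, then $\Var f\le\sum_i\delta_i\iota_i$. Here $\delta_i$ is the probability that coordinate $i$ is queried, and $\iota_i$ is the probability that resampling it changes $f$.

\smallskip
Let $\An(a,b)=\{a\le|x|_\infty\le b\}$. Define $\Arm_k(a,b)$ like $\Arm_k(s)$, but for this annulus. Almost surely $\partial\Occ(\eta)$ is a disjoint union of simple curves, which we call \emph{interfaces}. An arc of an interface is an occupied path, and it is a uniform limit of vacant paths. By planar duality, $\Arm_4(a,b)$ almost surely coincides with the event that $\Occ(\eta)\cap\An(a,b)$ has at least two crossing components. It also coincides with the event that four disjoint interface arcs cross $\An(a,b)$.

It is convenient to have versions of these events that depend only on the centres in an annulus. Join two points of $\eta$ when their distance is at most $2$, and call a path in this graph a \emph{chain}. Consider the components of the graph on $\eta\cap(W_b\setminus W_a)$ that contain a point of $W_{a+2}$ and a point outside $W_{b-2}$. Let $\cA_1(a,b)$ and $\cA_4(a,b)$ be the events that there are at least one and at least two such components, respectively. For $b<a+4$ both are the sure event. Put $p_k(a,b)=\P(\cA_k(a,b))$, and write $z+\cA_k(a,b)$ for the event centred at $z$. These events grow when the annulus shrinks. For $a\ge4$ and $b>a+4$, almost surely
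\begin{equation}\label{eq:sandwich}
\Arm_k(a-2,b+2)\subset\cA_k(a,b)\subset\Arm_k(a+2,b-2).
\end{equation}

We record the usual consequences of RSW, FKG and BK. Circuits of either type exist in $\An(r,2r)$ with probability at least $c$. Hence there is $\gamma\in(0,1/4)$ such that a path of a given type crosses $\An(r,R)$ with probability at most $C(r/R)^{3\gamma}$. Gluing with circuits gives, for $4\le a\le b\le b'$,
\begin{equation}\label{eq:qm1}
p_1(a,b')\asymp p_1(a,b)\,p_1(b,b'),\qquad p_1(a,2a)\ge c,\qquad p_1(4,b)\asymp\alpha_1(b).
\end{equation}
The number of occupied components crossing a rectangle or annulus of fixed shape has a geometric tail, uniformly in the scale. The same holds for vacant components crossing a rectangle, because they are separated by occupied ones.

\begin{lemma}\label{lem:local}
Suppose that $z+\cA_4(r,R)$ fails. Then no change of the configuration in $z+W_r$ alters $F_s$, provided $z+W_R\subset W_{s-2}$. Nor does it alter $\one_{\cA_k(a,b)}$, provided $z+W_R\subset W_{b-2}\setminus W_{a+2}$.
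\end{lemma}

\begin{proof}
Take a chain that visits $z+W_r$ and has both ends outside $z+W_{R-2}$. It crosses the annulus around $z$ before its first visit and after its last visit. Both crossings belong to the only crossing component, which provides a detour avoiding $z+W_r$. So connections between points outside $z+W_{R-2}$ do not depend on the points in $z+W_r$.
\end{proof}

The first bound below is proved by adapting the lattice arguments of Garban \cite[Appendix B]{SSm} and of van den Berg and Nolin \cite{BN}. The lattice analogue of the second is due to Beffara; see the appendix of \cite{GPS}.

\begin{lemma}\label{lem:apriori}
For $4\le r\le R$, we have $p_4(r,R)\le C(r/R)^{1+c}$. If $r$ and $R$ are dyadic, then also $p_1(r,R)\,p_4(r,R)\ge c(r/R)^{2-2\gamma}$.
\end{lemma}

\begin{proof}
\emph{Upper bound.} It suffices to bound $p_4(r,4R)$ for $R\ge10r$. Let $Z$ be the number of components of the graph on $\eta\cap W_{3R}$ that contain a crossing component of $W_{3R}\setminus W_{2R}$. Then $\|Z\|\le C$. Also $Z$ is decreasing on $W_{2R}$, since a point added there can only merge the components counted.

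For $z\in10r\Z^2\cap W_R$, put $B_z=z+W_{5r}$. Let $O_z$ and $V_z$ be the events that $z+\An(2r,4r)$ contains an occupied and a vacant circuit, respectively. The variable
\[
\zeta_z=\one_{V_z}/\P(V_z)-\one_{O_z}/\P(O_z)
\]
is centred, bounded by $C$, and depends only on $B_z$. Let $Z'$ be the value of $Z$ after deleting the points in $z+W_r$. Let $Z''$ be its value after joining all points in $z+W_{r+2}$ to each other. Both are decreasing on $B_z$, and $Z''\le Z\le Z'$. On $O_z\cup V_z$ they are equal, because the circuit either provides a detour or blocks every chain. On $z+\cA_4(r,4R)$ we have $Z'-Z''\ge1$. So FKG, conditionally on the outside of $B_z$, gives
\[
p_4(r,4R)\le\E Z'-\E Z''\le\E[Z\zeta_z].
\]

Reveal $\eta$ outside the boxes $B_z$. Then reveal, one at a time and by a fixed rule, each box within distance $2$ of a point that is known to be joined by a chain to the outside of $W_{2R}$. This determines $Z$. Let $Y_z$ indicate that $B_z$ is revealed. Neither $Y_z$ nor $Z(1-Y_z)$ depends on $\eta\cap B_z$, so $\E[Z\zeta_z]=\E[Z\zeta_zY_z]$. The variables $\zeta_zY_z$ are orthogonal: split according to which of two boxes is revealed later, and integrate over that box. Moreover $\E Y_z\le p_1(5r,R)$. Summing over $z$ and applying the Cauchy--Schwarz inequality,
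\[
(R/r)^2p_4(r,4R)\le C(R/r)\,p_1(5r,R)^{1/2}.
\]

\emph{Lower bound.} We may assume that $R/r$ is large, since otherwise RSW suffices. By FKG, an interface crosses $\An(r,R)$ with probability at most $C(r/R)^{3\gamma}p_1(r,R)$. This probability is also at least $cr/R$. Indeed, with probability at least $c$ the rectangle $[-2R,2R]\times[-R,R]$ has lengthwise crossings of both types. An interface then runs between them and meets $\{0\}\times[-R,R]$, and a union bound along this segment gives the claim. Hence $p_1(r,R)\ge c(r/R)^{1-2\gamma}$ for all $4\le r\le R$. With \eqref{eq:qm1}, we get for $1\le j\le R/r$
\begin{equation}\label{eq:rev}
j^{-3\gamma}p_1(r,jr)\le Cj^{-1-\gamma}(R/r)^{1-2\gamma}p_1(r,R).
\end{equation}

Let $\eta'$ be obtained from $\eta$ by resampling $W_R$. An occupied lengthwise crossing of $[-4R,4R]\times[-R/2,R/2]$ in $\eta$ is independent of a vacant lengthwise crossing of $[-R/2,R/2]\times[-4R,4R]$ in $\eta'$. Hence $\E\Var(F_{4R}\mid\eta\setminus W_R)\ge c$.

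Tile $W_R$ by blocks $z+W_r$. Given $\eta\setminus W_R$, query the blocks along $\partial W_R$. Then follow every interface that enters $W_R$, querying each block it meets and the neighbours of that block. This determines $F_{4R}$, since the remaining interfaces in $W_R$ are loops, which do not affect connections between points of $\partial W_R$. If $z$ is at distance $jr\ge5r$ from $\partial W_R$, its block is queried only if an interface crosses $z+\An(3r,(j-1)r)$. So, for every $j$, the conditional probability of a query is at most $Cj^{-3\gamma}p_1(r,jr)$. There are at most $CR/r$ blocks for each $j$. By Lemma \ref{lem:local}, resampling a block changes $F_{4R}$ with probability at most $p_4(r,R)$. Apply OSSS conditionally, take expectations and use \eqref{eq:rev}. This gives $c\le C(R/r)^{2-2\gamma}p_1(r,R)p_4(r,R)$.
\end{proof}

\begin{lemma}\label{lem:cont}
For $s\ge2$ and $0<w\le s/2$, we have $\P(F_s\ne F_{s-w})\le Cw/s$.
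\end{lemma}

\begin{proof}
Let $P(u,v)$ be the probability of an occupied horizontal crossing of $[-u,u]\times[-v,v]$. Both events in question imply such a crossing with $(u,v)=(s-w,s)$. So it suffices to bound $P(s-w,s)-P(s,s)$ and $P(s-w,s)-P(s-w,s-w)$.

Let $X(x)$ be the supremum of the abscissae reached by those occupied components of the strip $\R\times[-s,s]$ that meet $\{x\}\times\R$. By stationarity, the first difference equals $\P(2s-2w\le X(x)-x<2s)$ for every $x$. For $x\in[0,s/2]$, this event requires $X(x)$ to be the right extremity of a component that crosses $[s/2,s]\times[-s,s]$. Each such component accounts for a set of $x$ of length at most $2w$, and their expected number is at most $C$. Averaging over $x$ gives the bound $Cw/s$. The same argument for vacant vertical crossings bounds the second difference.
\end{proof}

\subsection{Quasi-multiplicativity for two configurations}\label{sec:qm}

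Let $\mathsf C_1=\{(x,y):|y|\le x/4\}$, and let $\mathsf C_2,\mathsf C_3,\mathsf C_4$ be its successive rotations by a right angle. A path has \emph{colour} $i$ if it is occupied and $i$ is odd, or vacant and $i$ is even. For dyadic $32\le a<b$, let $\cS(a,b)$ be the event that for each $i$ a path of colour $i$ crosses $\An(a/2,2b)$ while staying in $\An(a,b)\cup\mathsf C_i$. It implies $\cA_4(a,b)$. Put
\[
q(a,b)=q_\eps(a,b)=N(\cA_4(a,b)),\qquad
\bar q(a,b)=N\big(\E_{W_b\setminus W_a}\one_{\cS(a,b)}\big).
\]
Then $\P(\cS(a,b))\le\bar q(a,b)\le q(a,b)$, and $q_0^2=p_4$. We use $q$ for non-dyadic radii as well.

\begin{prop}\label{prop:qm}
There is a dyadic constant $L\ge32$ such that the following holds uniformly in the noise level. For dyadic $L\le a<b\le b'$, we have $q(a,b)\asymp\bar q(a,b)$, $q(a,2a)\ge c$ and
\begin{equation}\label{eq:qm}
c\,q(a,b)q(b,b')\le q(a,b')\le q(a,b)q(b,b').
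\end{equation}
\end{prop}

In particular, changing radii that are at least $L$ by bounded factors changes $q$ by a bounded factor. We use this without comment after the proof.

\begin{proof}
\emph{Step 1: extension and gluing.} For $u\ge8$ and $v\ge4u/3$, let $\cG(u,v)$ be the event that, for each $i$, there are three paths of colour $i$ in $\mathsf C_i$ as follows. One crosses $\An(u,v)$. The other two join the sides of $\mathsf C_i$, within $\An(u,9u/8)$ and within $\An(8v/9,v)$. By RSW and FKG, $\P(\cG(u,v))$ is bounded below in terms of $v/u$.

For dyadic $32\le a'\le a<b\le b'$ we have
\[
\cG(a'/2,2a/3)\cap\cS(a,b)\cap\cG(3b/2,2b')\subset\cS(a',b').
\]
Apply \eqref{eq:FKG} with $U=W_b\setminus W_a$. For $U^+$ and $U^-$ take the $1$-neighbourhoods of the parts of the odd and even cones used by the two events $\cG$. The event $\cS(a,b)$ has the required monotonicity, because a disc centred in one of these sets cannot meet the region allowed to the paths of the opposite type. Lemma \ref{lem:N}(a),(b) now gives an absolute constant $C_0$ with
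\begin{equation}\label{eq:ext}
\bar q(a,b)\le C_0\,\bar q(a',b')\qquad\text{if }a/a'\le8\text{ and }b'/b\le8.
\end{equation}
If $b'>8b$, the events $\cS(a,b)$ and $\cS(8b,b')$ depend on disjoint regions, and together with $\cG(3b/2,16b/3)$ they imply $\cS(a,b')$. Taking for $U$ the union of $W_b\setminus W_a$ and $W_{b'}\setminus W_{8b}$, and using also Lemma \ref{lem:N}(c), we obtain
\begin{equation}\label{eq:glue}
\bar q(a,b')\ge c\,\bar q(a,b)\,\bar q(8b,b').
\end{equation}

\emph{Step 2: separation in one configuration.} Let $U=W_b\setminus W_a$. We claim that for every $\beta>0$ there is $C_\beta$ such that, for all dyadic $b>a\ge C_\beta$,
\begin{equation}\label{eq:sep}
\E_U\one_{\cA_4(a/8,8b)}\le\beta^2\one_{\cA_4(a,b)}+C_\beta\,\E_U\one_{\cS(a/4,4b)} .
\end{equation}

Let $\delta>0$ be small. Choose a $(\delta a/100)$-net of $\partial W_{a/2}$ and a $(\delta b/100)$-net of $\partial W_{2b}$. We take them to be dilates of fixed sets with at most $C/\delta$ points. Let $\mathcal B$ be the event that four disjoint interface arcs cross $y+\An(\delta a,a/8)$ for some $y$ in the first net, or cross $z+\An(\delta b,b/2)$ for some $z$ in the second. For large $a$, the event $\mathcal B$ is independent of $\eta\cap U$. By Lemma \ref{lem:apriori} and \eqref{eq:sandwich}, $\P(\mathcal B)\le C\delta^{-1}\delta^{1+c}$. Fix $\delta$ so that this is at most $\beta^2$. The contribution of $\mathcal B$ is then bounded by the first term on the right of \eqref{eq:sep}.

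Suppose that $\cA_4(a/8,8b)$ occurs and $\mathcal B$ does not. Four disjoint interface arcs cross $\An(a/4,4b)$; label them $1,\dots,4$ anticlockwise. In arc $i$ choose a subarc crossing $\An(a/2,2b)$ that meets the boundary only at its ends. Let $y_i,z_i$ be the net points nearest to these ends. No other arc enters the interior of $y_i+W_{\delta a}$ or of $z_i+W_{\delta b}$. Otherwise it and arc $i$ would each cross the surrounding annulus twice, and $\mathcal B$ would occur. In particular, the $y_i$ are at least $0.99\,\delta a$ apart, the $z_i$ are at least $0.99\,\delta b$ apart, and both quadruples are in anticlockwise order.

Shorten the even subarcs slightly and push them into the vacant set. We see that the following event $E=E(y_1,\dots,z_4)$ occurs: for each $i$, a path of colour $i$ in $\An(a/2,2b)$ joins $y_i+W_{\delta a/50}$ to $z_i+W_{\delta b/50}$, and avoids $y_j+W_{\delta a/2}$ and $z_j+W_{\delta b/2}$ for all $j\ne i$.

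There are at most $C(\delta)$ choices of the eight net points. Fix one, separated and ordered as above. Draw four disjoint curves, the $i$-th of which leaves $z_i$ along the outward ray, turns within $\An(5b/2,3b)$ onto the axis of $\mathsf C_i$, and follows this axis to $\partial W_{8b}$. Similarly draw four disjoint curves that leave the $y_i$ inwards, turn within $\An(a/3,2a/5)$ onto the axes, and end on $\partial W_{a/8}$. Both families exist because the cyclic orders agree with that of the cones.

Let $U_i$ be the union of $y_i+W_{\delta a/10}$, of $z_i+W_{\delta b/10}$, and of tubes of widths $c(\delta)a$ and $c(\delta)b$ around the two curves with index $i$. Up to scaling, there are finitely many inner and outer pictures. So for small $c(\delta)$ and large $a$, the set $U_i$ is at distance more than $2$ from $U$, from every other $U_j$, and from the region allowed in $E$ to every path $j\ne i$.

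Let $G$ be the event that for each $i$ there are circuits of colour $i$ in $y_i+\An(\delta a/20,\delta a/10)$ and in $z_i+\An(\delta b/20,\delta b/10)$, joined in colour $i$ through the two tubes to $\partial W_{a/8}$ and $\partial W_{8b}$. By RSW and FKG, $\P(G)\ge c(\delta)$. Each path of $E$ meets its two circuits, so $E\cap G\subset\cS(a/4,4b)$. Apply \eqref{eq:FKG}, with $U^+$ and $U^-$ the $1$-neighbourhoods of $U_1\cup U_3$ and $U_2\cup U_4$. Summing over the choices of net points proves \eqref{eq:sep}.

\emph{Step 3: two configurations.} By Lemma \ref{lem:N}(e), then \eqref{eq:sep} and Lemma \ref{lem:N}(a),(b),
\[
q(a/8,8b)^2\le q(a,b)\big(\beta^2q(a,b)+C_\beta\,\bar q(a/4,4b)\big).
\]
Completing the square and using \eqref{eq:ext}, we get $q(a/8,8b)\le\beta q(a,b)+C'_\beta\,\bar q(a/8,8b)$. Take $\beta=1/(2C_0)$, and fix a dyadic $L\ge\max(32,C_\beta)$. By \eqref{eq:ext} again, the ratio $\varrho=q/\bar q$ satisfies
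\[
\varrho(a,b)\le\tfrac12\varrho(8a,b/8)+C\qquad\text{for }a\ge L,\ b\ge128a .
\]
For $b\le64a$, RSW gives $\bar q(a,b)\ge\P(\cS(a,b))\ge c$. By induction $\varrho\le C$.

The upper bound in \eqref{eq:qm} follows from Lemma \ref{lem:N}(a),(c). The lower bound follows from $q\asymp\bar q$, using \eqref{eq:ext} if $b'\le8b$, and \eqref{eq:glue} with $q(8b,b')\ge q(b,b')$ otherwise.
\end{proof}

\subsection{From the variance bound to decay}\label{sec:decay}

Let $Q_1,\dots,Q_4$ be the open squares of side $1/8$ centred at $(-\frac{11}4,0)$, $(-1,0)$, $(1,0)$ and $(\frac{11}4,0)$. A \emph{switch} at $z$ is a set $\omega=\{x_1,\dots,x_4\}$ with $x_i\in z+Q_i$. It is \emph{on} if $|x_2-x_3|\le2$, and \emph{off} otherwise.

Let $s\ge16L$ and $z\in\Z^2\cap W_{s/4}$, and let $\xi$ be any configuration outside $z+W_4$. In $\xi\cup\omega$, the points $x_2,x_3$ are always joined to $x_1,x_4$ respectively, and their only other possible edge is $x_2x_3$. Therefore
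\begin{equation}\label{eq:switch}
F_s(\xi\cup\omega)=F^-+(F^+-F^-)\one\{\omega\text{ is on}\},
\end{equation}
where $F^-\le F^+$ depend only on $(\xi,x_1,x_4)$.

\begin{lemma}\label{lem:switch}
For such $s$ and $z$ there is an event $\cE_z$, depending only on $\xi=\eta\setminus(z+W_4)$, such that $N(\cE_z)\ge c\,q(L,s)$, and on which $F^-=0$ and $F^+=1$ for all $x_1,x_4$. Moreover, $N(\Arm_4(s))\asymp q(L,s)$.
\end{lemma}

\begin{proof}
We describe the construction in coordinates centred at $z$. Let $U^+=(\mathsf C_1\cup\mathsf C_3)\cap\An(4,L/2)$. Let $U^-$ be the $1$-neighbourhood of $(\mathsf C_2\cup\mathsf C_4)\cap W_{L/2}$, with $W_4$ removed. Let $G$ be the event that $\eta\cap U^+$ is $\frac1{10}$-dense in $U^+$ and $\eta\cap U^-$ is empty. With $b$ the dyadic number in $(s/8,s/4]$, put
\[
\cE_z=G\cap\cS(L,b)\cap\cG(3b/2,2s).
\]
The event $\cS(L,b)$ is increasing on $U^+$ and decreasing on $U^-$. As in Step 1 above, \eqref{eq:FKG} gives $N(\cE_z)\ge c\,\bar q(L,b)\ge c\,q(L,s)$.

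On $\cE_z$, the two pieces of $U^+$ are occupied, and are joined inside the square to its left and right sides. The two pieces of $(\mathsf C_2\cup\mathsf C_4)\cap\An(2,L/2)$ are vacant, even with the switch present, and are joined by vacant paths to the top and the bottom. The discs at $x_1$ and $x_4$ meet discs centred in $U^+$. So there is an occupied horizontal crossing if the switch is on. If it is off, the perpendicular bisector of $x_2x_3$ is vacant in $W_2$ and leaves $W_2$ through $\mathsf C_2$ and $\mathsf C_4$. This gives a vacant vertical crossing.

For $z=0$, the event $\cE_0$ together with an off switch in $W_4$ implies $\Arm_4(s)$. By Lemma \ref{lem:N}(a),(c), $N(\Arm_4(s))\ge cN(\cE_0)$. The opposite bound follows from \eqref{eq:sandwich}.
\end{proof}

Taking $\eps=0$ shows that $\alpha_4(s)\asymp p_4(L,s)$. Proposition \ref{prop:qm} and Lemma \ref{lem:apriori} then give
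\begin{equation}\label{eq:growth}
c(s'/s)^{2\gamma}\le\Lambda_{s'}/\Lambda_s\le(s'/s)^2\quad(2\le s\le s'),
\qquad \sum_{2\le j\le s}j\alpha_4(j)\le C\Lambda_s .
\end{equation}

For (OU), the next estimate comes from the variance identity in \cite[Theorem 2.2]{BO}. For (R), moving a point can change $F_s$ in either direction, and \eqref{eq:switch} is what restores a sign.

\begin{prop}\label{prop:sum}
For $s\ge16L$ and dyadic $\eps\le1/16$,
\[
N_{\eps/2}(F_s)^2-N_\eps(F_s)^2\ge c\,\eps s^2q_\eps(L,s)^2 .
\]
In particular, the sum of $\eps s^2q_\eps(L,s)^2$ over these $\eps$ is at most $C$.
\end{prop}

\begin{proof}
Let $z$ range over $8\Z^2\cap W_{s/4}$. The squares $z+W_4$ have disjoint interiors and lie in $W_{s/2}$.

\emph{The noise (OU).} The chaos expansion gives
\[
-\frac{\dd}{\dd t}N_t(F_s)^2=\lambda e^{-t}\int N_t(D_xF_s)^2\,\dd x .
\]
For $x_3\in z+Q_3$, consider the event that $\eta\cap(z+W_4)$ consists of three points which form an on switch together with $x_3$. Its probability is at least $c$ for all $x_3$ in a set of area at least $c$. If $\cE_z$ also occurs, then $D_{x_3}F_s=1$. Indeed, the three points can also be completed to an off switch, and $F_s$ is increasing. Since $D_xF_s\ge0$ always, Lemma \ref{lem:N}(a),(c) and Lemma \ref{lem:switch} give
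\begin{equation}\label{eq:pivlower}
\int_{W_{s/2}}N_t(D_xF_s)^2\,\dd x\ge cs^2q_t(L,s)^2,\qquad t\ge0 .
\end{equation}
Integrate over $t\in[\eps/2,\eps]$ and use $q_t\ge q_\eps$.

\emph{The noise (R).} Let $\sigma:\R\to\{\pm1\}$ be $\eps$-periodic, equal to $1$ on $[0,\eps/2)$ and to $-1$ on $[\eps/2,\eps)$. Up to a null set, $Q_2\times Q_3$ is a union of cubes of the grid $\eps\Z^4$. Put $\phi(u,v)=\sigma(v_1)$ on those cubes that meet $\{|u-v|=2\}$, and $\phi=0$ on the others. Then $\phi$ has mean zero on every $\eps$-cube and is constant on every $(\eps/2)$-cube. Moreover,
\begin{equation}\label{eq:phi}
\int\phi^2\le C\eps,\qquad\int\phi(u,v)\one\{|u-v|\le2\}\,\dd u\,\dd v\ge c\eps .
\end{equation}
The first bound is a volume estimate. For the second, note that on $Q_2\times Q_3$ the condition $|u-v|\le2$ reads $v_1\le\Theta:=u_1+\sqrt{4-(u_2-v_2)^2}$. The integral over $v_1$ equals $\operatorname{dist}(\Theta,\eps\Z)$ if $|\Theta-1|<1/16$, and is $0$ otherwise. The first case holds whenever $|u_1+1|\le1/32$, and over this range of $u_1$ the distance has average $\eps/4$.

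Let $\psi_z=\phi(x_2-z,x_3-z)$ if $\eta\cap(z+W_4)$ is a switch $\{x_1,\dots,x_4\}$ at $z$, and $\psi_z=0$ otherwise. Then $\Pi_{\eps/2}\psi_z=\psi_z$ and $\Pi_\eps\psi_z=0$. By \eqref{eq:switch}, \eqref{eq:phi} and $\int\phi=0$,
\[
\E\psi_z^2\le C\eps,\qquad\E\big[F_s\psi_z\,\big|\,\eta\setminus(z+W_4)\big]\ge c\eps\one_{\cE_z}.
\]
Put $\Psi_z=\psi_z\,\Pi_\eps\one_{\cE_z}$. The second factor is non-negative and does not depend on $z+W_4$. Hence
\[
\|\Psi_z\|^2\le C\eps N_\eps(\cE_z)^2,\qquad\langle F_s,\Psi_z\rangle\ge c\eps N_\eps(\cE_z)^2 .
\]
Each $\Psi_z$ lies in the range of the projection $\Pi_{\eps/2}-\Pi_\eps$. The $\Psi_z$ are orthogonal, because the $\psi_z$ are independent and centred given the numbers of points in the $\eps$-squares. By Bessel's inequality and Lemma \ref{lem:switch},
\[
\|(\Pi_{\eps/2}-\Pi_\eps)F_s\|^2\ge c\eps\sum_zN_\eps(\cE_z)^2\ge c\eps s^2q_\eps(L,s)^2 .
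\]
The left side equals $N_{\eps/2}(F_s)^2-N_\eps(F_s)^2$.

For both noises, the last assertion follows by telescoping.
\end{proof}

We next show that weak noise does not destroy four arms. Put $m_0=64L$.

\begin{lemma}\label{lem:short}
There is $c_0>0$ such that $q_\eps(L,m)^2\ge c\,\alpha_4(m)$ for all dyadic $m\ge m_0$ with $\eps\Lambda_m\le c_0$.
\end{lemma}

\begin{proof}
To avoid boundary estimates, we average over the outer radius. Put
\[
g=\frac1m\sum_{n=m+1}^{2m}\one_{\cA_4(L,n)},\qquad\text{so that}\qquad
\one_{\cA_4(L,2m)}\le g\le\one_{\cA_4(L,m)} .
\]
For $z\in\Z^2$, we bound the change of $g$ under any modification in $z+W_L$ by a variable $\Omega_z$ that depends only on the outside of this square. Write $j=|z|_\infty$. For $j>2m+L$ take $\Omega_z=0$, and for $j<16L$ take $\Omega_z=\one_{\cA_4(32L,m)}$.

For $16L\le j\le m/2$, Lemma \ref{lem:local} allows us to take the indicator of
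\[
\cA_4(L,j/2)\cap\big(z+\cA_4(L,j/4)\big)\cap\cA_4(2j,m).
\]
The three events are independent, so $\E\Omega_z^2\le C\alpha_4(j)\alpha_4(m)$.

Let $m/2<j\le2m+L$, and suppose that a modification changes $g$ by $k/m>0$. The events $\cA_4(L,n)$ are nested, so their indicators change exactly for $n$ in some range $n_1<n\le n_1+k$. The change at $n_1+1$ forces $j\le n_1+1+L$. By Lemma \ref{lem:local}, the change at $n_1+k$ then forces $z+\cA_4(L,R)$ with $R=\min(k-L-3,m/4)$. Hence $k\le CR_z$, where $R_z$ is the largest integer $R\le m/4$ for which $z+\cA_4(L,R)$ occurs. We may therefore take $\Omega_z=C(R_z/m)\one_{\cA_4(L,m/4)}$. By independence and \eqref{eq:growth}, $\E\Omega_z^2\le Cm^{-2}\Lambda_m\alpha_4(m)$.

Altogether, $\sum_z\E\Omega_z^2\le C\Lambda_m\alpha_4(m)$. The value of $g$ depends only on the graph and on the unit square containing each point. So for almost all $x,y\in z+[0,1)^2$, we have $D_xg=D_yg$ unless some point of $\eta$ is joined to exactly one of $x$ and $y$. This event has probability at most $C|x-y|$ and is independent of $\Omega_z$. Lemma \ref{lem:stab} thus applies with $\kappa_z=C\E\Omega_z^2$, and yields
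\[
q_\eps(L,m)^2\ge N(g)^2\ge p_4(L,2m)-C\eps\Lambda_m\alpha_4(m).
\]
Since $p_4(L,2m)\asymp\alpha_4(m)$, the lemma follows.
\end{proof}

For dyadic $m\ge m_0$, let $\eps_m$ be the largest dyadic number such that $\eps_m\le1/16$ and $\eps_m\Lambda_k\le c_0$ for all dyadic $k\in[m_0,m]$. The sequence $(\eps_m)$ is non-increasing. By \eqref{eq:growth}, $\eps_m\asymp1/\Lambda_m$, and each value is taken a bounded number of times. For a noise level $\eps>0$, let $m(\eps)$ be the least dyadic $m\ge m_0$ with $\eps_m\le\eps$. Then, by \eqref{eq:growth},
\begin{equation}\label{eq:meps}
\Lambda_{m(\eps)}\asymp\max(1,1/\eps),\qquad m(\eps)\asymp\ell(\eps).
\end{equation}
The following self-improvement is the idea taken from \cite{TV}.

\begin{prop}\label{prop:super}
For $m=m(\eps)$ and dyadic $n\ge m$, we have $q_\eps(m,n)^2\le C(m/n)^{2+c}$.
\end{prop}

\begin{proof}
For dyadic $m_0\le m\le n$, put $u(m,n)=(n/m)^2q_{\eps_m}(m,n)^2$. By \eqref{eq:qm} and Lemma \ref{lem:short},
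\[
\eps_mn^2q_{\eps_m}(L,n)^2\ge c\,\eps_m\Lambda_m\,u(m,n)\ge c\,u(m,n).
\]
Proposition \ref{prop:sum} therefore gives a constant $C_1$ with $\sum_{m_0\le m\le n}u(m,n)\le C_1$ for every $n$, the sum being over dyadic $m$. For $m\le k\le n$ we have $q_{\eps_m}\le q_{\eps_k}$, so the upper bound in \eqref{eq:qm} gives
\[
u(m,n)\le u(m,k)\,u(k,n).
\]
If $n=2^jm$ with $j\ge1$, some dyadic $k\in[m,n]$ has $u(k,n)\le C_1/j$. Hence $u(m,2^jm)\le C_1^2/j$ for every $m$. Fix $j\ge2C_1^2$ and iterate the last display to obtain $u(m,n)\le C(m/n)^c$. Finally, $q_\eps\le q_{\eps_m}$ for $m=m(\eps)$.
\end{proof}

\begin{prop}\label{prop:dec}
For $k\in\{1,4\}$, $m=m(\eps)$ and dyadic $n\ge m$, we have $N_\eps(\cA_k(m,n))\asymp p_k(m,n)$.
\end{prop}

\begin{proof}
The lower bound is Lemma \ref{lem:N}(a). For the upper bound, write $r_j=2^jm$ and
\[
\rho_j=\frac{N(\cA_k(m,r_j))^2}{p_k(m,r_j)^2}.
\]
For $j\le6$ we have $\rho_j\le1/p_k(m,r_j)\le C$. Let $n=r_J$ with $J\ge7$, and put $g=\one_{\cA_k(m,n)}$ and $g_j=\E_{W_{r_j}}g$. We use the quasi-multiplicativity of $p_k$ throughout; it holds by \eqref{eq:qm1} and by \eqref{eq:qm} with $\eps=0$. First, $0\le g_4\le p_k(r_4,n)\le Cp_k(m,n)$.

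For $4\le j\le J-3$, tile $W_{r_{j+1}}\setminus W_{r_j}$ by $3\cdot4^j$ blocks $B=z+W_m$. By Lemma \ref{lem:local},
\[
|\Delta_Bg|\le\one_{\cA_k(m,r_{j-1})}\,\one_{z+\cA_4(m,r_{j-1})}\,\one_{\cA_k(r_{j+2},n)} .
\]
The factors depend on disjoint lattice sets, and $\E_{W_{r_{j+2}}}$ replaces the last one by its mean. So Lemma \ref{lem:N}(a)--(c) and Proposition \ref{prop:super} give
\[
N(\E_{W_{r_{j+1}}}\Delta_Bg)^2\le N\big(\E_{W_{r_{j+2}}}|\Delta_Bg|\big)^2\le C\,2^{-(2+c)j}\rho_{j-1}\,p_k(m,n)^2 .
\]
Sum over $B$ and $j$ using Lemma \ref{lem:N}(d). With $\Sigma_J=1+\sum_{j<J}2^{-cj}\rho_j$, we obtain $N(g_{J-2})^2\le C\Sigma_J\,p_k(m,n)^2$.

Lemma \ref{lem:N}(e), with $h=\one_{\cA_k(m,r_{J-2})}$, now gives $\rho_J\le C(\rho_{J-2}\Sigma_J)^{1/2}$. Since $\Sigma_J$ increases with $J$, it follows that $\max_{j\le J}\rho_j\le C\Sigma_J$. Hence $\Sigma_{J+1}\le(1+C2^{-cJ})\Sigma_J$. So $\Sigma_J$ is bounded, and then so is $\rho_J$.
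\end{proof}

\subsection{Proofs of the results in Section \ref{sec:main}}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:arms}]
(i) Let $m=m(\eps)$, and let $n\ge m_0$ be dyadic. If $n<m$, then $\eps<\eps_n$, and Lemma \ref{lem:short} gives $q_\eps(L,n)^2\asymp\alpha_4(n)$. The same holds for $n=m$: compare with $m/2$ if $m>m_0$, and note that both sides are of order $1$ if $m=m_0$. For $n>m$, Propositions \ref{prop:qm} and \ref{prop:dec} give $q_\eps(L,n)^2\asymp\alpha_4(m)p_4(m,n)^2$. By \eqref{eq:meps}, we conclude that for every positive noise level
\begin{equation}\label{eq:exact}
q_\eps(L,s)^2\asymp\frac{\alpha_4(s)^2}{\alpha_4(s\wedge\ell(\eps))},\qquad s\ge s_0:=m_0 .
\end{equation}
Lemma \ref{lem:switch} completes the proof.

(ii) Let $g=\one_{\Arm_1(s)}$, and consider first (OU) and (R). Let $n$ be the dyadic number in $(s/4,s/2]$. If $n\ge m=m(\eps)$, then Lemma \ref{lem:N}(a),(c) and Proposition \ref{prop:dec} give $N(g)^2\le Cp_1(L,m)p_1(m,n)^2$. If $n<m$, use $N(g)^2\le\alpha_1(s)$. In both cases, \eqref{eq:qm1} and \eqref{eq:meps} give the first inequality.

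Next let $\eps'\le\eps\le1$, $m=m(\eps)$ and $m'=m(\eps')$. By Lemma \ref{lem:apriori}, Proposition \ref{prop:qm} and \eqref{eq:growth},
\[
\frac1{p_1(m,m')}\le C\,\frac{\Lambda_{m'}}{\Lambda_m}\Big(\frac m{m'}\Big)^{2\gamma}\le C\Big(\frac{\Lambda_{m'}}{\Lambda_m}\Big)^{1-\gamma}.
\]
By \eqref{eq:meps}, this means that
\begin{equation}\label{eq:ratio}
\alpha_1(\ell(\eps))/\alpha_1(\ell(\eps'))\le C(\eps/\eps')^{1-\gamma}.
\end{equation}
The case $\eps=1$ gives the second inequality of (ii).

It remains to prove the first inequality for (BM). Let $\delta_0$ be the dyadic number in $(\eps/2,\eps]$, and put $\delta_j=2^{-j}\delta_0$. By martingale convergence,
\[
g=\Pi_{\delta_0}g+\sum_{j\ge0}(1-\Pi_{\delta_j})\Pi_{\delta_{j+1}}g .
\]
Lemma \ref{lem:compare} with $t=\eps^2$ gives
\[
\langle g,H_{\eps^2}g\rangle^{1/2}=\|H_{\eps^2/2}\,g\|\le\|\Pi_{\delta_0}g\|+\sum_{j\ge0}2^{-j}\|\Pi_{\delta_{j+1}}g\| .
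\]
By the result for (R) and \eqref{eq:ratio}, $\|\Pi_{\delta_j}g\|^2\le C2^j\alpha_1(s)^2/\alpha_1(\ell(\eps))$. Summing the geometric series finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:piv}]
As in \cite[Lemma 4.1]{BO}, the Mecke formula gives, for $t\ge0$,
\[
\E\big|\mathcal P_s^0\cap\mathcal P_s^t\cap W_{s/2}\big|=\lambda e^{-t}\int_{W_{s/2}}N_t(D_xF_s)^2\,\dd x .
\]
If $z$ is a lattice point nearest to $x\in W_{s/2}$, then $0\le D_xF_s\le\one_{z+\cA_4(L,s/4)}$ by Lemma \ref{lem:local}. Together with \eqref{eq:pivlower}, this shows that the integral is of order $s^2q_t(L,s)^2$. Now use \eqref{eq:exact} for $t>0$, and $q_0(L,s)^2\asymp\alpha_4(s)$ for $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For dyadic $m\ge L$ and dyadic $w\in[4m,s/4]$, let $V$ be the union of the blocks $z+W_m$, $z\in2m\Z^2$, that are contained in $W_{s-w}$. Since $F_{s-2w}$ depends only on $\eta\cap V$, Lemma \ref{lem:cont} gives
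\begin{equation}\label{eq:V}
\|F_s-\E_VF_s\|^2\le Cw/s .
\end{equation}

(i) Consider first (OU) and (R), and take $m=m(\eps)$. By \eqref{eq:growth} and \eqref{eq:meps}, $\eps\Lambda_s\le C(s/m)^2$. It is thus enough to bound the covariance by $C(m/s)^c$, and we may assume that $s/m$ is large. For a block $B=z+W_m$ of $V$, Lemma \ref{lem:local} gives $|\Delta_BF_s|\le\one_{z+\cA_4(m,w)}$. By Lemma \ref{lem:N}(b),(d), \eqref{eq:V} and Proposition \ref{prop:super},
\[
N(F_s)^2-(\E F_s)^2\le C\frac ws+C\Big(\frac sm\Big)^2\Big(\frac mw\Big)^{2+c}.
\]
Choose $w\asymp s(m/s)^{c/(3+c)}$. Both terms are then of order $(m/s)^{c/(3+c)}$.

For (BM), we may assume that $\eps\Lambda_s\ge1$. Choose a dyadic $\delta\le1$ with $\delta\asymp\eps(\eps\Lambda_s)^{-1/2}$, and put $f=F_s-\E F_s$. The covariance equals $\|H_{\eps^2/2}f\|^2$. By Lemma \ref{lem:compare} and the result for (R),
\[
\|H_{\eps^2/2}f\|\le\|\Pi_\delta f\|+\delta/\eps\le C(\delta\Lambda_s)^{-c}+\delta/\eps .
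\]
Both terms are bounded by a negative power of $\eps\Lambda_s$, up to a constant.

(ii) The probability equals $2\langle F_s,(1-T_\eps)F_s\rangle$. Take $m=L$ in the definition of $V$, and put $g=\E_VF_s$. Then $D_xg=\one_V(x)\E_VD_xF_s$. Let $x,y$ lie in a unit square $z+[0,1)^2\subset V$. By Lemma \ref{lem:local}, $D_xF_s$ vanishes unless $z+\cA_4(L,w/2)$ occurs. For $D_xF_s\ne D_yF_s$ one needs in addition the independent event that some point is joined to exactly one of $x$ and $y$. By Jensen's inequality, Lemma \ref{lem:stab} applies to $g$ with $\kappa_z=C\alpha_4(w)$ for the unit squares in $V$, and $\kappa_z=0$ for the others. Using $0\le T_\eps\le1$, \eqref{eq:V} and \eqref{eq:growth}, we get for all three noises
\[
\langle F_s,(1-T_\eps)F_s\rangle\le C\frac ws+C\eps s^2\alpha_4(w)\le C\frac ws+C\eps\Lambda_s\Big(\frac sw\Big)^2 .
\]
Let $w$ be the least dyadic number that is at least $\max(4L,s(\eps\Lambda_s)^{1/3})$. If $w\le s/4$, this gives (ii). Otherwise the right side of (ii) exceeds $1$ for a suitable $C$.

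(iii) Sufficiency follows from (i), as the covariance is non-negative. Suppose that $\eps_s\Lambda_s\le M$ along a sequence $s\to\infty$. We show that the covariance stays bounded away from $0$ along it.

For (OU) and (BM), let $\chi_s(t)$ be the correlation of $F_s(\eta^0)$ and $F_s(\eta^t)$. It is the Laplace transform of a probability measure on $[0,\infty)$. So it is non-increasing, and $\chi_s(\kappa t)\ge\chi_s(t)^\kappa$ for $\kappa\ge1$ by Jensen's inequality. By RSW, $\Var F_s\ge c$. Hence (ii) gives $c_1>0$ such that the correlation at noise level $c_1/\Lambda_s$ is at least $1/2$ for large $s$. The time corresponding to level $\eps_s$ is at most a bounded multiple of the time corresponding to this level, and the claim follows.

For (R), let $\eps$ be the dyadic number with $M\le\eps\Lambda_s<2M$. By monotonicity in the noise level and Proposition \ref{prop:sum}, the covariance at level $\eps_s$ is, for large $s$, at least
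\[
N_\eps(F_s)^2-N_{2\eps}(F_s)^2\ge c\,\eps s^2q_{2\eps}(L,s)^2 .
\]
By \eqref{eq:growth}, $\ell(2\eps)\ge c(M)s$. So \eqref{eq:exact} bounds the right side below by a positive constant depending only on $M$.
\end{proof}

\end{document}
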